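\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MI}{I_{X,Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}

\title{A Short Proof and a Correction of the High-SNR Expansion for the Noncentral Chi-Channel with Rayleigh Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The noncentral chi-channel with $2n$ degrees of freedom models noncoherent detection ($n=1$) and soliton amplitude modulation ($n=2,3$). For a Rayleigh input, Shevchenko \emph{et al.} stated that its mutual information is $\frac12\log_2\rho$ plus a constant independent of $n$, up to an error $O[\rho^{-1}]$, where $\rho$ is the signal-to-noise ratio (SNR). In this paper, the expansion is derived by a short argument that needs neither Bessel functions nor a formula for the output density. The argument confirms the leading term and the constant. It also shows that the stated error estimate is false for every $n$, because a term $\frac{3-2n}{8}\rho^{-1}\log_2\rho$ is missing. With this term included, the expansion is proved with error $O[\rho^{-1}]$ as $\rho\to\infty$, for every fixed integer $n\geq1$.
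\end{abstract}

\begin{IEEEkeywords}
Channel capacity, high-SNR asymptotics, mutual information, noncentral chi-distribution, optical solitons.
\end{IEEEkeywords}

\section{Introduction}

A receiver that measures only the magnitude of a signal in Gaussian noise observes a noncentral chi random variable. With two degrees of freedom, this is the classical noncoherent channel. With four and six, it is the perturbative model for the amplitude of an optical soliton in one and two polarisations \cite{spd15,sdp18}. The mutual information (MI) of any admissible input bounds the capacity of these channels from below, and the Rayleigh input is a convenient choice for analysis.

The study of the case $n=1$ goes back to Blachman \cite{b53}, and its capacity was investigated by Lapidoth \cite{l02} and by Katz and Shamai \cite{ks04}. For a Rayleigh input, Goebel \emph{et al.} \cite[eq.~(14)]{gek11} obtained the approximation $\frac12\log_2\rho-0.69$~bit, where $\rho$ is the signal-to-noise ratio (SNR). They replaced the channel law by a Gaussian one and did not estimate the error. More recently, Chen \emph{et al.} \cite{c26} derived the high-SNR law for such intensity measurements up to a vanishing remainder.

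The closest earlier work is that of Shevchenko \emph{et al.} \cite{sdp18}, who extended their analysis of $n=2$ in \cite{spd15} to $2n$ degrees of freedom. Their main theorem \cite[Theorem~3]{sdp18} states that, for a Rayleigh input,
\begin{equation}\label{printed}
\MI(\rho)=\frac12\log_2\frac{e^{1-\psi(1)}\rho}{4\pi}+O[\rho^{-1}],\qquad\rho\to\infty,
\end{equation}
where $-\psi(1)=0.577\ldots$ is Euler's constant.\footnote{Statement and equation numbers of \cite{sdp18} refer to its arXiv version.} Their derivation finds the output density and its logarithmic moment by symbolic integration. It then expresses the conditional entropy through a Lerch transcendent and an integral of three Bessel factors. Large-argument expansions are substituted into that integral without a bound on the resulting error. We know of no other derivation for general $n$.

The first contribution of this paper is a short and complete proof of the expansion. We view the output as the length of a Gaussian vector. The entropy of the vector is known, so it is enough to find the entropy of its direction, which reduces to a gamma integral. All the correction terms are then averaged by a single elementary lemma. The tools themselves are standard. Polar decompositions of entropy and MI are used in \cite{lm03,gek11}, and the conditional law of the direction is the von Mises--Fisher distribution \cite{mj00}. No lemma of \cite{sdp18} is used.

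The second contribution is a correction. The error estimate in \eqref{printed} is false for every $n$, so \eqref{printed} cannot be proved as printed. We identify the missing term, which is of order $\rho^{-1}\log\rho$, and prove the corrected formula to the full accuracy $O[\rho^{-1}]$. The leading term and the constant in \eqref{printed} are correct.

\section{Discrete-time Channel Model}

\subsection{The Channel and the Input}

Fix an integer $n\geq1$. The MI is unchanged when the input and the output are rescaled, so we take the noise parameter $\sigma_N^2$ of \cite{sdp18} to be one. After a rotation of coordinates, the channel \cite[eqs.~(19), (20)]{sdp18} is
\begin{equation}\label{channel}
Y=\|\bV\|,\qquad \bV=X\be+\bZ\in\mathbb{R}^{2n}.
\end{equation}
Here $\be$ is the first coordinate vector, and $\bZ$ is independent of $X$ and has density $\pi^{-n}\exp(-\|\boldsymbol z\|^2)$. The input is Rayleigh distributed,
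\begin{equation}\label{input}
p_X(x)=\frac{2x}{\rho}\,e^{-x^2/\rho},\qquad x\geq0.
\end{equation}
Equivalently, $X^2$ is exponential with mean $\rho$, and hence
\begin{equation}\label{ElogX}
\E[\log X^2]=\log\rho+\psi(1).
\end{equation}

The symbol $\log$ denotes the natural logarithm, and differential entropies $h(\cdot)$ are in nats. Squaring is one-to-one on $[0,\infty)$, so the MI in bits is
\begin{equation}\label{MI}
\MI(\rho)=\left(h(Y^2)-h(Y^2|X)\right)\log_2e.
\end{equation}
Constants implied by $O[\cdot]$ may depend on $n$. We use the abbreviations
\[
m\triangleq n-\frac12,\qquad L\triangleq\frac{\log\rho}{\rho}.
\]

\subsection{The Squared Output}

Identify $\mathbb{R}^{2n}$ with $\mathbb{C}^n$. Since $\bZ$ is circularly symmetric, multiplying $X$ in \eqref{channel} by an independent uniform phase factor does not change the law of $Y$. It turns the first complex coordinate of $\bV$ into a circular Gaussian variable of variance $\rho+1$. Therefore
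\begin{equation}\label{SG}
Y^2\overset{d}{=}S+G,
\end{equation}
where $S$ is exponential with mean $\rho+1$, and $G$ is an independent sum of $n-1$ independent unit-mean exponential variables ($G=0$ if $n=1$). In particular, \emph{the densities of $X^2$ and $Y^2$ are both at most $1/\rho$}. As both variables also have finite means, $\log X$ and $\log Y$ are integrable.

\section{Main Results}

For $t\geq0$, consider the probability density on the unit sphere of $\mathbb{R}^{2n}$ that is proportional to $\exp(2t\theta_1)$, where $\theta_1$ is the first coordinate. Let $s(t)$ be its entropy. Both the density and the entropy are taken with respect to surface measure. The first lemma expands $s(t)$, and the second averages functions that decay like $1/t$.

\begin{lemma}\label{lem:angle}
The function $\delta(t)\triangleq s(t)-m\log(\pi e/t)$ is continuous on $(0,\infty)$, is $O[\log(1/t)]$ as $t\to0$, and satisfies
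\[
\delta(t)=-\frac{m(m-1)}{2t}+O[t^{-2}],\qquad t\to\infty.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:angle}.
\end{IEEEproof}

\begin{lemma}\label{lem:avg}
Let $\phi$ be a fixed continuous function on $(0,\infty)$ such that $\phi(t)=O[\log(1/t)]$ as $t\to0$ and $\phi(t)=c/t+O[t^{-2}]$ as $t\to\infty$. For the channel \eqref{channel} with input \eqref{input}, and for $T=X^2$ or $T=XY$, the variable $\phi(T)$ is integrable and
\[
\E[\phi(T)]=cL+O[\rho^{-1}],\qquad\rho\to\infty.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:avg}.
\end{IEEEproof}

We can now prove the corrected form of \eqref{printed}.

\begin{theorem}\label{thm}
For every fixed integer $n\geq1$, the MI of the channel \eqref{channel} with the Rayleigh input \eqref{input} satisfies
\begin{equation}\label{main}
\MI(\rho)=\frac12\log_2\frac{e^{1-\psi(1)}\rho}{4\pi}+\frac{3-2n}{8}\,\frac{\log_2\rho}{\rho}+O[\rho^{-1}],\qquad\rho\to\infty.
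\end{equation}
\end{theorem}
\begin{IEEEproof}
Adding an independent variable cannot decrease entropy, and the exponential law has the largest entropy among laws on $[0,\infty)$ with a given mean \cite{ct06}. Hence \eqref{SG} gives
\begin{equation}\label{hout}
1+\log(\rho+1)\leq h(Y^2)\leq1+\log(\rho+n).
\end{equation}

For the conditional entropy, let $\bT=\bV/Y$. In the coordinates $r=y^2=\|\boldsymbol v\|^2$ and $\boldsymbol\theta=\boldsymbol v/y$, the volume element of $\mathbb{R}^{2n}$ is $\frac12r^{n-1}\,dr\,d\boldsymbol\theta$. Since $\|\boldsymbol v-x\be\|^2=x^2+y^2-2xy\theta_1$, the entropy of $\bT$ given $X=x$ and $Y=y$ is $s(xy)$. The chain rule therefore reads
\[
n\log(\pi e)=h(\bV|X)=h(Y^2|X)+\E[s(XY)]+\E\left[\log\left(\tfrac12Y^{2n-2}\right)\right].
\]
Substituting $s(t)=m\log(\pi e/t)+\delta(t)$ and $n=m+\frac12$ yields the exact identity
\begin{equation}\label{hcond}
h(Y^2|X)=\frac12\log(4\pi e)+\frac12\E[\log X^2]-\frac{m-1}{2}\,\E\left[\log\frac{Y^2}{X^2}\right]-\E[\delta(XY)].
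\end{equation}

The first expectation in \eqref{hcond} is given by \eqref{ElogX}. By Lemmas~\ref{lem:angle} and~\ref{lem:avg}, the last one is finite and
\begin{equation}\label{Edelta}
\E[\delta(XY)]=-\frac{m(m-1)}{2}\,L+O[\rho^{-1}].
\end{equation}
For the middle one, put $\phi(t)=\E[\log(1+G/t)]$. This function is continuous, and
\[
0\leq\phi(t)\leq\log\left(1+\frac{n-1}{t}\right),\qquad
\left|\phi(t)-\frac{n-1}{t}\right|\leq\frac{\E[G^2]}{2t^2},
\]
by Jensen's inequality and by $0\leq u-\log(1+u)\leq u^2/2$ for $u\geq0$. The variable $S$ is distributed as $X^2$ with $\rho+1$ in place of $\rho$. Thus \eqref{SG}, \eqref{ElogX} and Lemma~\ref{lem:avg} give
\begin{equation}\label{Eratio}
\E\left[\log\frac{Y^2}{X^2}\right]=\log\frac{\rho+1}{\rho}+\E[\phi(S)]=(n-1)L+O[\rho^{-1}].
\end{equation}
Combining \eqref{ElogX} with \eqref{hout}--\eqref{Eratio}, we obtain
\[
h(Y^2)-h(Y^2|X)=\frac12\log\frac{e^{1-\psi(1)}\rho}{4\pi}+\frac{(m-1)(n-1-m)}{2}\,L+O[\rho^{-1}].
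\]
The coefficient of $L$ is $(1-m)/4=(3-2n)/8$, so \eqref{main} follows from \eqref{MI}.
\end{IEEEproof}

Since $3-2n$ is odd, the second term of \eqref{main} never vanishes. The true order of the error in \eqref{printed} is therefore exactly $\rho^{-1}\log\rho$. At high SNR, the MI lies above its asymptote for $n=1$ and below it for $n\geq2$. The new term is small: at $25$~dB, its magnitude is about $0.01$~bit or less for $n\leq3$.

The proof also shows where the term was lost. From $h(Y)=h(Y^2)-\E[\log 2Y]$, together with \eqref{ElogX}, \eqref{hout}, \eqref{Eratio} and \eqref{main}, we find
\begin{align}
h(Y)&=\frac12\log\rho+1-\frac{\psi(1)}{2}-\log2-\frac{n-1}{2}\,L+O[\rho^{-1}],\label{hY}\\
h(Y|X)&=\frac12\log(\pi e)-\frac{2n-1}{8}\,L+O[\rho^{-1}].\label{hYX}
\end{align}
The terms in $L$ are absent from \cite[eqs.~(28), (30)]{sdp18}, and they do not cancel in the difference. The following two examples check them by other means. Neither is needed for the proof.

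\begin{example}
Let $n=1$. Then $Y$ is Rayleigh distributed, so \eqref{hY} is immediate. Given $X=x$, the output is Rician, with second moment $x^2+1$ and mean
\[
\frac{\sqrt\pi}{2}\,{}_1F_1\left(-\tfrac12;1;-x^2\right)=x+\frac1{4x}+\frac1{32x^3}+O[x^{-5}],\qquad x\to\infty.
\]
Its variance is thus $v(x^2)$, where $v$ is continuous and positive on $[0,\infty)$ and $2v(t)=1-1/(4t)+O[t^{-2}]$ as $t\to\infty$. The Gaussian maximum-entropy bound and Lemma~\ref{lem:avg} give
\[
h(Y|X)\leq\frac12\log(\pi e)+\frac12\E[\log 2v(X^2)]=\frac12\log(\pi e)-\frac L8+O[\rho^{-1}].
\]
This matches \eqref{hYX}, and it already contradicts the error estimate in \eqref{printed}.
\end{example}

\begin{example}
Let $n=2$. The exact logarithmic moment computed in \cite[Appendix~B]{sdp18} becomes
\[
\E[\log Y^2]=\left(1+\rho^{-1}\right)\log(1+\rho)+\psi(1)=\log\rho+\psi(1)+L+O[\rho^{-1}].
\]
This agrees with \eqref{Eratio}, and hence with \eqref{hY}.
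\end{example}

\section{Conclusions}

The high-SNR expansion of the MI of the noncentral chi-channel with Rayleigh input was derived, for every fixed $n$, from the chain rule in polar coordinates and two elementary estimates. The leading term and the constant found in \cite{sdp18} were confirmed. The first dependence on $n$ was shown to occur at order $\rho^{-1}\log\rho$, and its coefficient was determined.

Theorem~\ref{thm} gives an asymptotic lower bound on the capacity of the memoryless channel \eqref{channel} under the constraint $\E[X^2]\leq\rho$. Its application to an optical fibre remains subject to the modelling assumptions of \cite{sdp18}, namely weak noise and well-separated solitons.

\appendices

\section{Proof of Lemma~\ref{lem:angle}}\label{app:angle}

The sphere is compact, and the density is positive and jointly continuous in $(t,\boldsymbol\theta)$. Hence $s$ is continuous on $[0,\infty)$, which gives the first two claims.

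For the third, put $u=2t(1-\theta_1)\in[0,4t]$, so that the density is proportional to $e^{-u}$. The image of surface measure under $\boldsymbol\theta\mapsto\theta_1$ is
\[
\frac{2\pi^m}{\Gamma(m)}(1-\theta_1^2)^{m-1}\,|d\theta_1|=\left(\frac\pi t\right)^m\frac{u^{m-1}}{\Gamma(m)}\left(1-\frac u{4t}\right)^{m-1}du.
\]
For $k=0,1$, define
\[
b_k\triangleq\frac1{\Gamma(m)}\int_0^{4t}u^{m+k-1}e^{-u}\left(1-\frac u{4t}\right)^{m-1}du.
\]
The density is then $(t/\pi)^me^{-u}/b_0$, and the mean of $u$ is $b_1/b_0$. Consequently,
\begin{equation}\label{deltab}
\delta(t)=\log b_0+\frac{b_1}{b_0}-m.
\end{equation}
The range $u>2t$ contributes $O[t^{m+k}e^{-2t}]$ to $b_k$, because $m>0$ makes the endpoint $u=4t$ integrable. On $u\leq2t$, the last factor of the integrand is $1-(m-1)u/(4t)+O[u^2/t^2]$, uniformly in $u$. Extending the resulting gamma integrals to infinity costs an exponentially small error, and so
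\[
b_k=\frac{\Gamma(m+k)}{\Gamma(m)}\left(1-\frac{(m-1)(m+k)}{4t}\right)+O[t^{-2}].
\]
Both $\log b_0$ and $b_1/b_0-m$ therefore equal $-m(m-1)/(4t)+O[t^{-2}]$, and \eqref{deltab} gives the claim.

\section{Proof of Lemma~\ref{lem:avg}}\label{app:avg}

The function $w(t)\triangleq\log(1+t^{-2})$ is positive, decreasing and integrable on $(0,\infty)$. By the hypotheses, $|\phi(t)-c/(1+t)|\leq Cw(t)$ for some constant $C$ and all $t>0$. Now $T\geq\min(X^2,Y^2)$, and the densities of $X^2$ and $Y^2$ are at most $1/\rho$. Hence
\[
\E[w(T)]\leq\E[w(X^2)]+\E[w(Y^2)]\leq\frac2\rho\int_0^\infty w(t)\,dt.
\]
It thus suffices to treat $\phi(t)=1/(1+t)$.

For $T=X^2$, we have
\[
\E\left[\frac1{1+X^2}\right]=\frac1\rho\int_0^\infty\frac{e^{-t/\rho}}{1+t}\,dt=L+O[\rho^{-1}].
\]
Indeed, the range $t>\rho$ contributes at most $1$ to the integral. Replacing the exponential by $1$ on $[0,\rho]$ changes the integral by at most $1$, and leaves $\log(1+\rho)$.

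For $T=XY$, the triangle inequality gives $|Y-X|\leq\|\bZ\|$. This implies $X^2\leq2XY+\|\bZ\|^2$, and so $1+X^2\leq(2+\|\bZ\|^2)(1+XY)$. Therefore
\[
\left|\frac1{1+XY}-\frac1{1+X^2}\right|=\frac{X|Y-X|}{(1+XY)(1+X^2)}\leq\|\bZ\|\left(2+\|\bZ\|^2\right)\frac{X}{(1+X^2)^2}.
\]
The right-hand side has mean $O[\rho^{-1}]$, because $\bZ$ is independent of $X$ and
\[
\E\left[\frac{X}{(1+X^2)^2}\right]\leq\frac1\rho\int_0^\infty\frac{\sqrt t}{(1+t)^2}\,dt=\frac{\pi}{2\rho}.
\]
The case $T=XY$ thus follows from the case $T=X^2$.

\begin{thebibliography}{10}

\bibitem{spd15}
N.~A. Shevchenko, J.~E. Prilepsky, S.~A. Derevyanko, A.~Alvarado, P.~Bayvel, and S.~K. Turitsyn, ``A lower bound on the per soliton capacity of the nonlinear optical fibre channel,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2015, arXiv:1508.04726.

\bibitem{sdp18}
N.~A. Shevchenko, S.~A. Derevyanko, J.~E. Prilepsky, A.~Alvarado, P.~Bayvel, and S.~K. Turitsyn, ``Capacity lower bounds of the noncentral chi-channel with applications to soliton amplitude modulation,'' \emph{IEEE Trans. Commun.}, vol.~66, no.~7, pp.~2978--2993, 2018, arXiv:1609.02318.

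\bibitem{b53}
N.~M. Blachman, ``A comparison of the informational capacities of amplitude- and phase-modulation communication systems,'' \emph{Proc. IRE}, vol.~41, no.~6, pp.~748--759, 1953.

\bibitem{l02}
A.~Lapidoth, ``On phase noise channels at high SNR,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2002.

\bibitem{ks04}
M.~Katz and S.~Shamai, ``On the capacity-achieving distribution of the discrete-time noncoherent and partially coherent AWGN channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~10, pp.~2257--2270, 2004.

\bibitem{gek11}
B.~Goebel, R.-J. Essiambre, G.~Kramer, P.~J. Winzer, and N.~Hanik, ``Calculation of mutual information for partially coherent Gaussian channels with applications to fiber optics,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~9, pp.~5720--5736, 2011, arXiv:1003.6091.

\bibitem{c26}
F.~J. Chen, A.~Amaolo, P.~Chao, S.~Molesky, Z.~Lin, and A.~W. Rodriguez, ``Optically incoherent photonic mutual information,'' 2026, arXiv:2607.13153.

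\bibitem{lm03}
A.~Lapidoth and S.~M. Moser, ``Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~10, pp.~2426--2467, 2003.

\bibitem{mj00}
K.~V. Mardia and P.~E. Jupp, \emph{Directional Statistics}. Wiley, 2000.

\bibitem{ct06}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\end{thebibliography}
\end{document}
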